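# Certified reproducible variable screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a list of screened variables would be found again in a new study must usually be judged from the one study at hand. Zhao and Li (2014) proposed judging it by the bootstrap and asked whether this can be justified. The bootstrap estimate of the overlap is inconsistent, even for independent Gaussian scores. We show that it nevertheless gives a valid certificate, with no condition on sparsity or signal strength and under essentially arbitrary correlation. Certify a list if it loses at most $L$ members in all but a fraction $\delta$ of bootstrap samples of size $n/2$. Asymptotically, the probability that a list is certified and then loses more than about $4L$ members in a replicate is at most $4\delta$. With bootstrap samples of size $n$, the same bound controls false discoveries, and there the factor 4 is optimal. We also prove a converse, and a guarantee that holds for all list sizes at once. Finally, a half-sample certificate is valid for every distribution, sample size and dimension, up to the removal of a few subjects from the replicate.

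**Keywords:** Bootstrap; False discoveries; Reproducibility; Score test; Variable screening

## 1 Introduction

Gene lists from comparable studies often have few members in common (Ein-Dor et al., 2006). Zhao and Li (2014) therefore suggested choosing the length of a screened list so that a new study would recover most of it. They ranked covariates by marginal score statistics, let bootstrap samples stand in for the new study, and kept the shortest list that was stable under resampling. They left open whether such a procedure is in fact reproducible.

Earlier work falls into three groups.

- Some methods measure agreement after a second study has been run (Li et al., 2011; Bogomolov and Heller, 2013).
- Others forecast replication from one study by estimating a distribution of effect sizes (Ein-Dor et al., 2006; Vu and Faridani, 2026). This relies on having many nearly independent statistics.
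- Others give guarantees for different targets. Stability selection bounds the expected number of retained variables that have low selection probability (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Rank confidence sets and rank verification concern the population ordering (Hung and Fithian, 2019; Mogstad et al., 2024). A recent preprint studies limits on reproducibility and the benefit of bagging a selector (arXiv:2612.31638).

To our knowledge, none of these certifies the overlap between an observed list and a future one under general dependence.

The usual justification of the bootstrap is unavailable here. A variable that entered the list by luck keeps that luck in the bootstrap samples but loses it in a replicate. The bootstrap is known to be inconsistent for ranks (Hall and Miller, 2009), and Section 2.2 shows that it can understate the turnover of a list by half. Assumption-free tests of the stability of a general algorithm also have almost no power at the available sample size (Kim and Barber, 2023).

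Our approach uses two features of score screening: scores are sums over subjects, and the number of members that a list loses is subadditive in the score vector. The replicate's score is the midpoint of two vectors that each behave like a resample of a certified study. This allows us to bound the turnover without estimating it.

Section 2 gives the certificate, its validity and a converse. Section 3 treats a list size chosen from the data. Section 4 removes all regularity conditions and deduces a guarantee for the ordinary bootstrap with a replicate of equal size. Section 5 discusses limitations, and Appendix A contains the proofs.

## 2 Certifying a screened list

### 2.1 Method

Let $\psi_1,\dots,\psi_n$ be independent and identically distributed vectors in $\mathbb R^p$, holding each subject's contributions to the marginal scores. Write $U=n^{-1}\sum_i\psi_i$ and $u=\mathrm E\psi_1$. For $y\in\mathbb R^p$, let $M_j(y)$ index the $j$ largest coordinates, with ties broken by index. The screened list is $\hat M_j=M_j(U)$.

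Two-sided screening of $p_0$ scores is the special case in which we append their negatives, so that $p=2p_0$ and $j\le p_0$. A variable then counts as reproduced only if its sign agrees.

The *loss* of a list $M$ of size $j$ at $y$ is
$$\ell(M,y)=\max_T|M\setminus T|,$$
where $T$ ranges over the sets of $j$ largest coordinates of $y$. Ties are thus resolved against $M$. The loss is unchanged when $y$ is multiplied by a positive number.

Let $U'$ be the score vector of an independent replicate with $N\ge n$ subjects. We allow $N=\infty$, meaning $U'=u$. Given a tolerance $L\ge0$ and a level $\delta\in(0,1)$, the procedure is as follows.

1. Set $m=\lfloor(1/n+1/N)^{-1}\rfloor$. Thus $m=\lfloor n/2\rfloor$ when $N=n$, and $m=n$ when $N=\infty$.
2. Let $U^*$ be the mean of $m$ draws with replacement from $\psi_1,\dots,\psi_n$.
3. *Certify* the study at $(j,L,\delta)$ if $\mathrm P^*\{\ell(\hat M_j,U^*)>L\}\le\delta$, where $\mathrm P^*$ is probability given the data.

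With this $m$, the perturbation $U^*-U$ imitates the difference between two independent studies. When the law of that difference is known, we have an exact result.

**Theorem 1** *Let $U,\tilde U,U'$ be any independent random vectors in $\mathbb R^p$, with $\tilde U$ distributed as $U$. Let $S$ be the set of $x$ such that, for both signs,*
$$\mathrm P\big[\ell\{M_j(x),\,x\pm(U'-\tilde U)\}>L\big]\le\delta .$$
*Then* $\mathrm P\big[U\in S,\ \ell\{M_j(U),U'\}>4L\big]\le4\delta$.

This covers Gaussian summary statistics with any unknown mean and any known covariance, in any dimension. For the bootstrap we take $n,p\ge3$ and make two assumptions.

**Assumption 1** $\mathrm E\|\psi_1-u\|_\infty^4\le B^4$.

**Assumption 2** $\operatorname{var}(\psi_{1v}-\psi_{1w})\ge\sigma^2>0$ *for all* $v\ne w$.

Assumption 2 only excludes scores that are nearly duplicates. It permits common factors, large correlated blocks and singular covariance matrices. Nothing is assumed about $u$. Put
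$$r_n=\big\{(B/\sigma)^6(\log p)^{10}(\log n)^{22}/n\big\}^{1/16}.$$
Throughout, $\tau\in(0,1)$ is arbitrary and $C$ denotes constants depending only on $\tau$.

**Theorem 2** *Under Assumptions 1 and 2, for all $j$, $L$, $\delta$ and $n\le N\le\infty$,*
$$\mathrm P\big\{\text{certified at }(j,L,\delta),\ \ \ell(\hat M_j,U')>(4+\tau)L\big\}\le4\delta+Cr_n .$$

**Theorem 3** *Under Assumptions 1 and 2, let $n_0=\lfloor(2/n+1/N)^{-1}\rfloor$. Suppose that, for two independent studies of size $n_0$, the top $j$ list of the first has loss above $L$ in the second with probability at most $\beta$. Then a study of size $n$ is certified at $(j,(3+\tau)L,\delta)$ with probability at least $1-(2\beta+Cr_n)/\delta$.*

Theorem 2 shows that false certificates are rare, with no multiplicity correction for the $p$ variables. Theorem 3 shows that certificates are issued when they are warranted: if screening is reliably reproducible with $n/3$ subjects, then $n$ subjects suffice to certify it. Bootstrap stability and true reproducibility thus imply each other, up to constant factors in the tolerance and the sample size.

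In practice one draws $n_b$ resamples and certifies if at most $i$ of them have loss above $L$. This is equivalent to using an independent random level $\delta$, namely the $(i+1)$th smallest of $n_b$ uniform variables. Theorem 2 then holds with $\delta=(i+1)/(n_b+1)$.

### 2.2 Examples

First consider the censored quantile score of Zhao and Li (2014), with the intercept and the censoring distribution known. Here $\psi_{iv}$ is the covariate $X_{iv}$ times a factor bounded by one. If the covariate tails are uniformly $O\{\exp(-ls^a)\}$ for some $l,a>0$, then $B=O\{(\log p)^{1/a}\}$. Hence $r_n\to0$ even when $\log p$ and $1/\sigma$ grow as small powers of $n$.

Next consider two-sided screening with $N=\infty$, so that the procedure uses the ordinary bootstrap. Call $v\in\hat M_j$ a false discovery if $u_v\le0$, meaning that its population score is zero or has the opposite sign. The negated copies of these variables lie outside $\hat M_j$ and have nonnegative population scores. By Lemma 1 below, there are at most $\ell(\hat M_j,u)$ false discoveries. So, apart from an event of probability $4\delta+Cr_n$, a certified list has two properties:

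- it contains at most $(4+\tau)L$ false discoveries;
- it omits at most $(4+\tau)L$ of the $j$ variables with the largest population scores.

Finally, the factor 4 in this conclusion is optimal. Take two-sided screening of $p_0=n$ independent standard normal scores, with $j=p_0$. Given the ordinary bootstrap weights $W_i$, the pairs $(U_v,U_v^*)$, $v\le p_0$, are independent bivariate normals with correlation $(n/\sum_iW_i^2)^{1/2}$. This tends to $2^{-1/2}$, so the proportion of sign changes tends to $\arccos(2^{-1/2})/\pi=1/4$. For any fixed $\delta$ and $\tau$, the study is therefore certified at $L=(1/4+\tau)j$ with probability tending to one. Yet all $j$ discoveries are false.

In the same example a replicate changes half of the signs, which is twice the bootstrap estimate. With $m=\lfloor n/2\rfloor$ the limiting correlation is $3^{-1/2}$, so for $N=n$ the factor in Theorem 2 cannot be below $1.64$.

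## 3 Choosing the size of the list

To aim for an overlap proportion, take $L=\epsilon j$ with $\epsilon\in(0,1)$ and retain the shortest certified list. If no size is certified, make no claim. The next result covers this and every other choice among the certified sizes.

**Theorem 4** *Under Assumptions 1 and 2, the probability that some $j$ is certified at $(j,\epsilon j,\delta)$ and has $\ell(\hat M_j,U')>(4+\tau)\epsilon j$ is at most*
$$C\epsilon^{-1}(\log p)(\delta+r_n).$$
*If $j$ is restricted to powers of two, it is at most $(1+\log_2p)(4\delta+Cr_n)$.*

Zhao and Li (2014) stated their criterion conditionally on the observed data. That form follows by Markov's inequality. If the bound above is $\alpha^2$, then for all observed datasets outside a set of probability $\alpha$, every certified list has overlap at least $1-(4+\tau)\epsilon$ with conditional probability at least $1-\alpha$.

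The factor $\log p$ cannot be removed. Fix $\delta<1/2$ and $b=\lceil1/\epsilon\rceil$, and form blocks of $b,b^2,\dots,b^h$ variables. Give variable $v$ in block $l$ the score $\lambda^lZ_l+\lambda^{h+1}Z_v'$, where all the $Z_l$ and $Z'_v$ are independent standard normals. Apply two-sided screening with the ordinary bootstrap, and let $n\to\infty$ and then $\lambda\to0$.

In the limit, the top $j_l=b+\dots+b^l$ variables are the first $l$ blocks, both in the data and in a resample. Since $j_{l-1}\le\epsilon j_l$, the size $j_l$ is certified whenever block $l$ changes sign with bootstrap probability below $\delta$. These $h$ events are independent and each has probability $2\delta$. Some list is therefore certified with limiting probability at least $1-(1-2\delta)^h$, where $h$ is of order $\log p$. All of its members are false discoveries, and each is reproduced with probability at most $1/2$. For fixed $\epsilon$, a search over list sizes thus requires $\delta=O(1/\log p)$.

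The optimism of the uncorrected rule may already be visible in published simulations. For independent pure noise, a numerical bivariate normal calculation shows that the unsigned bootstrap overlap reaches 70% when about 63% of the variables are kept. The true overlap is then only 63%. In five of the six settings in Table 3 of the manuscript version of Zhao and Li (2014), the median selected size lies between 6,344 and 6,393 out of 10,000.

## 4 Screening without regularity conditions

Let $\omega_1,\dots,\omega_n$ be independent Bernoulli$(1/2)$ variables. Call the study *half-sample certified* at $(j,L,\delta)$ if
$$\mathrm P^*\Big\{\ell\Big(\hat M_j,\sum_i\omega_i\psi_i\Big)>L\Big\}\le\delta .$$
Let $\psi_1',\dots,\psi_n'$ be a replicate of equal size.

**Theorem 5** *There is an absolute constant $c>0$ such that, for every distribution of $\psi_1$, all $n,p,j,L,\delta$ and every integer $k\ge1$,*
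$$\mathrm P\Big\{\text{half-sample certified at }(j,L,\delta),\ \min_{|I|\le2k}\ell\Big(\hat M_j,\sum_{i\notin I}\psi_i'\Big)>6L\Big\}\le4\delta^c+2e^{-ck}.$$

No moments are required, and the bound involves neither $n$ nor $p$. The result therefore covers heavy tails and rare variants, where Gaussian approximation fails.

The removal of subjects is unavoidable, and the exponential dependence on $k$ is of the right form. Take $p=2$, $j=1$, $L=0$ and $t=2k+1$. Let $\psi_1=(0,n)$ with probability $t/(2n)$, and $\psi_1=(1,0)$ otherwise. For large $n$, a study with no outliers is certified. A replicate with $t$ outliers reverses its ranking after any $2k$ removals. The probability of this combination tends to $e^{-t}(t/2)^t/t!\ge(2e)^{-t}$.

Under Assumptions 1 and 2, a few subjects have a negligible effect, and half-sampling approximates the ordinary bootstrap. This gives a guarantee for the resampling scheme and replicate size that Zhao and Li (2014) considered.

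**Theorem 6** *Under Assumptions 1 and 2, let $N=n$, but certify using the ordinary bootstrap with $m=n$. For an absolute constant $c>0$,*
$$\mathrm P\big\{\text{certified at }(j,L,\delta),\ \ \ell(\hat M_j,U')>(6+\tau)L\big\}\le C(\delta+r_n)^c .$$
*With $L=\epsilon j$, the probability that this happens for some $j$ is at most $C\epsilon^{-1}(\log p)(\delta+r_n)^c$.*

## 5 Discussion

Resampling can certify reproducible score screening, provided that the tolerance is multiplied by a constant and the level is adjusted for the search over list sizes. Both corrections are necessary. The same principle also controls false discoveries and omissions, so choosing a threshold by reproducibility does not mean giving up error control.

Several limitations remain.

- The factor 4 is shown to be optimal only for $N=\infty$. For $N=n$, the best factor lies between 1.64 and 4 with resamples of size $n/2$, and between 2 and 6 with the ordinary bootstrap.
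- The guarantees are empty when the nominal overlap is 75% or less. For false discoveries, Section 2.2 shows that this is unavoidable.
- The remainder $r_n$ is crude, and our exponent $c$ is very small. Theorems 5 and 6 are therefore qualitative, and calibration should use the constants in Theorems 1, 2 and 4.
- Our two-sided certificates require agreement in sign. We have not treated scores that are only approximately sums of independent terms, such as the Cox score.

## A Theoretical properties of the certificates

For a list $M$ of size $j$ and $1\le k\le\min(j,p-j)$, define the gap
$$g_k(M,y)=\{k\text{th largest }y_w,\ w\notin M\}-\{k\text{th smallest }y_v,\ v\in M\}.$$
Set $g_0=\infty$, and $g_k=-\infty$ for larger $k$. For a margin $\eta\ge0$, let
$$\ell_\eta(M,y)=\max\{k:g_k(M,y)\ge-\eta\}.$$
Thus $\ell_\eta(M,y)\ge k$ exactly when there are sets $A\subseteq M$ and $A'\subseteq M^c$ of size $k$ with $y_w\ge y_v-\eta$ for all $v\in A$ and $w\in A'$. We call these witness sets.

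**Lemma 1** *We have $\ell=\ell_0\le\ell_\eta$. For lists $M,M'$ of equal size,*
$$\ell_\eta\{M,(y+z)/2\}\le\ell_\eta(M,y)+\ell_\eta(M,z),\tag{1}$$
$$\ell_\eta(M,y)\le|M\setminus M'|+\ell_\eta(M',y),\tag{2}$$
$$|M\setminus M'|\le\ell_\eta(M,y)+\ell_\eta(M',y).\tag{3}$$

*Proof.* For any top set $T$ of $y$, the sets $M\setminus T$ and $T\setminus M$ are witnesses, so $\ell\le\ell_0$. Conversely, take witnesses $A,A'$ of size $k$ at margin zero, and break ties in favor of $M^c$. All of $A'$ then precedes all of $A$. The resulting top set either misses $A$ or contains $A'$, and in both cases $\ell\ge k$.

For vectors on any index set, the $(k+k'+1)$th largest entry of $y+z$ is at most the $(k+1)$th largest of $y$ plus the $(k'+1)$th largest of $z$. This holds because at most $k+k'$ indices exceed either of the two values. The reverse inequality holds for smallest entries. Hence
$$g_{k+k'+1}\{M,(y+z)/2\}\le\{g_{k+1}(M,y)+g_{k'+1}(M,z)\}/2 .$$
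Taking $k=\ell_\eta(M,y)$ and $k'=\ell_\eta(M,z)$ proves (1).

For (2), replace witnesses $A,A'$ for $M$ by $A\cap M'$ and $A'\setminus M'$. Each loses at most $|M\setminus M'|$ elements. For (3), use $|M\setminus M'|\le|M\setminus T|+|T\setminus M'|$ and $|T\setminus M'|=|M'\setminus T|$. □

### A.1 Proof of Theorem 1

The idea of comparing a sample with an exchangeable copy is familiar from Hartigan (1969) and Barber et al. (2021). Put
$$Y_1=U+(U'-\tilde U),\qquad Y_2=\tilde U+(U'-U),\qquad Y_3=U+\tilde U-U' .$$
Then $U'=(Y_1+Y_2)/2$. Also $Y_3=U-(U'-\tilde U)=\tilde U-(U'-U)$, so $Y_3$ is a perturbation of both $U$ and $\tilde U$.

Write $M=M_j(U)$ and $\tilde M=M_j(\tilde U)$. By independence and the definition of $S$, each of the following four events has probability at most $\delta\,\mathrm P(U\in S)$:
$$\{U\in S,\ \ell(M,Y_a)>L\},\quad a=1,3;\qquad\{\tilde U\in S,\ \ell(\tilde M,Y_a)>L\},\quad a=2,3.$$

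Suppose that $U,\tilde U\in S$ and none of these events occurs. Applying (3) at $Y_3$ gives $|M\setminus\tilde M|\le2L$. Then (2) gives $\ell(M,Y_2)\le3L$, and (1) gives $\ell(M,U')\le4L$.

The event $E=\{U\in S,\ \ell(M,U')>4L\}$ is independent of $\tilde U$. We have therefore shown that
$$\mathrm P(E)\,\mathrm P(\tilde U\in S)\le4\delta\,\mathrm P(U\in S).$$
Cancel $\mathrm P(U\in S)$. If it is zero, then so is $\mathrm P(E)$. □

### A.2 Approximating the distribution of the loss

Put $\rho=r_n^2$ and $\eta=\sigma\rho/\{(\log n)^2(\log p)^{1/2}\}$. We may assume $\rho\le1$, since otherwise the theorems involving $r_n$ are trivial. Note that $\sigma\le2B$.

Fix a centered Gaussian vector $G$ with covariance $\Gamma$ such that $\operatorname{var}(G_v-G_w)\ge\sigma^2$ for $v\neq w$. For a finite sum $V=\sum_iV_i$ of independent centered vectors, define
$$e(V)=\rho\Big\{1+\frac{n^{1/2}\|\operatorname{cov}V-\Gamma\|_{\max}}{B^2(\log p)^{1/2}}+\frac{n^{1/2}}{B^3}\sum_i\mathrm E\|V_i\|_\infty^3\Big\}.$$

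**Lemma 2** *For any two such sums $V,V'$, every $x\in\mathbb R^p$, every list $M$ and every $s\ge0$,*
$$\mathrm P\{\ell_\eta(M,x+V)>(1+\tau)s\}\le\mathrm P\{\ell(M,x+V')>s\}+C\{e(V)+e(V')\}.$$

We use Nazarov's inequality (Chernozhukov et al., 2017). It states that if $d$ jointly Gaussian variables have arbitrary means and variances at least $\sigma^2$, then their maximum lies in any given interval of length $a$ with probability at most $a\{(2\log d)^{1/2}+2\}/\sigma$. The smoothing below follows Chernozhukov et al. (2013). The randomized reduction of order statistics to maxima is in the spirit of Clarkson and Shor (1989) and Kozbur (2021).

*Proof. Step 1: reduction to a gap of small order.* Let $K=\lceil C_0\log n\rceil$, where $C_0$ is large and depends on $\tau$. We may assume $s<\min(j,p-j)$, since otherwise the left side is zero.

If $s\le K$, set $g(y)=g_{\lfloor s\rfloor+1}(M,y)$. If $s>K$, retain each coordinate independently with probability $K/\{(1+\tau/2)s\}$, and let $g$ be the $K$th gap among the retained coordinates.

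For each fixed $y$, each of the following implications holds with probability at least $1-2/n$ over the thinning:
$$\ell_\eta(M,y)>(1+\tau)s\ \Rightarrow\ g(y)\ge-\eta,\qquad\ell(M,y)\le s\ \Rightarrow\ g(y)<0 .$$
For $s\le K$ they are immediate. For $s>K$ they follow from Chernoff bounds. In the first, both witness sets retain at least $K$ elements. In the second, fewer than $K$ are retained from the $\lfloor s\rfloor$ largest nonmembers, and fewer than $K$ from the $\lfloor s\rfloor$ smallest members, so that $g(y)\le g_{\lfloor s\rfloor+1}(M,y)<0$.

Since $1/n\le C\rho$, it suffices to prove, for each fixed thinning, that
$$\mathrm P\{g(x+V)\ge-\eta\}\le\mathrm P\{g(x+V')\ge0\}+C\{e(V)+e(V')\}.\tag{4}$$
We may assume that $g$ is finite. It is a gap of order $k\le K+1$.

*Step 2: anti-concentration.* Thin the coordinates again, now retaining each with probability $1/k$. For any $y$, with probability at least $(ek)^{-2}$ the $k$th extreme coordinate on each side is retained and the preceding $k-1$ are not. In that case $g(y)$ is the maximum of $y_w-y_v$ over the retained pairs with $v\in M$ and $w\notin M$. Applying Nazarov's inequality conditionally on this thinning gives
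$$\mathrm P\{-4\eta\le g(x+G)\le3\eta\}\le CK^2\eta(\log p)^{1/2}/\sigma\le C\rho.\tag{5}$$

*Step 3: smoothing.* The $k$th largest entry of a vector is the sum of its $k$ largest entries minus the sum of its $k-1$ largest. Hence $g$ is a signed sum of four maxima. Each is over at most $p^k$ linear forms whose coefficients have $\ell_1$-norm at most $k$.

Replace each $\max_az_a$ by $\gamma^{-1}\log\sum_ae^{\gamma z_a}$, with $\gamma=4k(\log p)/\eta$. The resulting function $F$ satisfies $|F-g|\le\eta$. For $q\le3$, the absolute values of its partial derivatives of order $q$ sum to at most $Ck^q\gamma^{q-1}$.

For any $t$, composing $F$ with a smooth step of width $\eta$ gives a function $f$ such that
$$1\{g\ge t\}\le f\le1\{g\ge t-3\eta\},\qquad\sum|\partial^2f|\le\frac{CK^3\log p}{\eta^2},\qquad\sum|\partial^3f|\le\frac{CK^5(\log p)^2}{\eta^3}.$$

Replace the $V_i$ one at a time by independent centered Gaussian vectors $G_i$ with the same covariances. Taylor expansion bounds the error by third moments, and $\mathrm E\|G_i\|_\infty^3\le C(\log p)^{3/2}\mathrm E\|V_i\|_\infty^3$. Then interpolate between $\sum_iG_i$ and $G$, using Gaussian integration by parts. Together these steps bound $|\mathrm Ef(x+V)-\mathrm Ef(x+G)|$ by
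$$\frac{CK^5(\log p)^{7/2}}{\eta^3}\sum_i\mathrm E\|V_i\|_\infty^3+\frac{CK^3\log p}{\eta^2}\|\operatorname{cov}V-\Gamma\|_{\max}\le Ce(V).$$
The last inequality uses the definition of $\eta$ and the identity $\rho^4=(B/\sigma)^3(\log p)^5(\log n)^{11}n^{-1/2}$. The same bound holds for $V'$.

Taking $t=-\eta$ for $V$ and $t=3\eta$ for $V'$ gives
$$\mathrm P\{g(x+V)\ge-\eta\}\le\mathrm P\{g(x+G)\ge-4\eta\}+Ce(V),$$
$$\mathrm P\{g(x+G)\ge3\eta\}\le\mathrm P\{g(x+V')\ge0\}+Ce(V').$$
Combining these with (5) proves (4). □

### A.3 Proof of Theorem 2

Let $\Sigma=\operatorname{cov}\psi_1$ and $\Gamma=(1+n/N)\Sigma$. Let $\tilde U$ be an independent copy of $U$. The sums $\pm n^{1/2}(U'-\tilde U)$ have covariance $\Gamma$, and their third-moment sums are at most $2B^3n^{-1/2}$. They therefore have $e\le3\rho$.

Given the data, $V^*=n^{1/2}(U^*-U)$ is a sum of $m$ independent centered vectors. Its covariance is $(n/m)\hat\Sigma$, where $\hat\Sigma$ is the empirical covariance, and $n/m=1+n/N+O(1/n)$.

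For independent centered vectors $X_i\in\mathbb R^d$, Nemirovski's inequality (Dümbgen et al., 2010) states that
$$\mathrm E\Big\|\sum_iX_i\Big\|_\infty^2\le C\log(2d)\sum_i\mathrm E\|X_i\|_\infty^2 .$$
With Assumption 1, it gives $\mathrm E\|\hat\Sigma-\Sigma\|_{\max}\le CB^2(\log p/n)^{1/2}$. The third-moment sum of $V^*$ has expectation at most $CB^3n^{-1/2}$. Hence
$$\mathrm E\,e(V^*)\le C\rho.\tag{6}$$

Apply Lemma 2 conditionally on the data, with $x=n^{1/2}U$, $M=\hat M_j$, $V=\pm n^{1/2}(U'-\tilde U)$ and $V'=V^*$. By (6) and Markov's inequality, its error term is at most $r_n$ outside an event of probability $Cr_n$. Off that event, certification implies that $U$ belongs to the set $S$ of Theorem 1 with tolerance $(1+\tau)L$ and level $\delta+r_n$. Apply Theorem 1 and replace $\tau$ by $\tau/4$. □

### A.4 Proof of Theorem 3

By averaging over the first study of size $n_0$, there is a fixed list $M_0$ whose loss in the second exceeds $L$ with probability at most $\beta$.

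Let $Y_\pm=U\pm(U'-\tilde U)$ and $L_1=(1+\tau)L$. Use Lemma 2 with $x=n^{1/2}u$ and $\Gamma=(2+n/N)\Sigma$ to compare $Y_\pm$ with the mean of $n_0$ subjects. This gives
$$\mathrm P\{\ell(M_0,Y_\pm)>L_1\}\le\beta+C\rho .$$

Suppose both losses are at most $L_1$. Since $U=(Y_++Y_-)/2$, inequality (1) gives $|\hat M_j\setminus M_0|\le\ell(M_0,U)\le2L_1$. Then (2) gives $\ell(\hat M_j,Y_+)\le3L_1$.

Now apply Lemma 2 as in Section A.3, with the roles of the two sums exchanged. By (6),
$$\mathrm E\,\mathrm P^*\{\ell(\hat M_j,U^*)>3(1+\tau)L_1\}\le2\beta+C\rho .$$
Markov's inequality, with $\tau$ replaced by $\tau/9$, completes the proof. □

### A.5 Proof of Theorem 4

The statement for powers of two follows from Theorem 2 and a union bound.

For general $j$, fix an ordering compatible with a vector $y$. Increasing $j$ by one increases the intersection of its top set with $\hat M_j$ by zero, one or two. Maximizing over orderings gives
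$$|\ell(\hat M_j,y)-\ell(\hat M_{j'},y)|\le|j-j'|.\tag{7}$$

Consider the grid of integers $\lceil(1+\tau\epsilon)^i\rceil\le p$, $i\ge0$. It has at most $C\epsilon^{-1}\log p$ points, and each $j$ has a grid point $j'$ with $j'\le j\le(1+\tau\epsilon)j'$. By (7), certification at $(j,\epsilon j,\delta)$ implies certification at $(j',(1+2\tau)\epsilon j',\delta)$.

Apply Theorem 2 at each grid point. Outside the union of the exceptional events, (7) shows that every certified $j$ satisfies
$$\ell(\hat M_j,U')\le\{(4+\tau)(1+2\tau)+\tau\}\epsilon j .$$
Replace $\tau$ by $\tau/12$. □

### A.6 Proof of Theorem 5

Let $P$ be the law of $\psi_1$. For a dataset $x=(x_1,\dots,x_n)$, let $M(x)$ be its top $j$ list. For $\omega\in\{0,1\}^n$, let $R(x,\omega)\in\mathbb R^p$ be any measurable function of the pairs $(i,x_i)$ with $\omega_i=1$. Fix any margin $\eta\ge0$, and define
$$S=\big\{x:\mathrm P_\omega[\ell_\eta\{M(x),R(x,\omega)\}>L]\le\delta\big\}.$$

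**Lemma 3** *Let $x,x'\sim P^n$ and uniform $\omega\in\{0,1\}^n$ be independent. Let $E$ be the event that $x\in S$ and that $\ell_\eta\{M(x),R(x',\zeta)\}>3L$ for every $\zeta$ obtained from $\omega$ by changing at most $k$ ones to zeros. Then $\mathrm P(E)\le2\delta^c+e^{-ck}$ for an absolute constant $c>0$.*

The proof constructs a third dataset $y\in S$ that shares one half-sample with $x$ and another with $x'$. It adapts the sequential coupling of Marton (1996). The conclusion is related to the control by several points of Talagrand (1995), but here the shared subsets must also resemble random half-samples.

*Proof.* Assume $\mathrm P(E)>0$ and put $\lambda=\log\{1/\mathrm P(E)\}$. Note that $P^n(S)\ge\mathrm P(E)$.

*Step 1: the coupling.* Generate the triples $(x_i,x_i',\omega_i)$ one at a time from their law conditional on $E$. Put $z_i=x_i'$ if $\omega_i=1$, and $z_i=x_i$ otherwise. Given the past, define the following densities.

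- Let $f$ be the density of $x_i$ with respect to $P$.
- Let $b_w(z)$ be the density of $(z_i,\omega_i)$ at $(z,w)$ with respect to $P\otimes\text{Bernoulli}(1/2)$.
- Let $a$ be the density, with respect to $P$, of the $i$th coordinate under $P^n(\cdot\mid S)$, given that the earlier coordinates are $y_1,\dots,y_{i-1}$.

Set
$$c_1=\min(b_1/2,\ a),\qquad c_0=\min(b_0/2,\ a-c_1).$$
Accept $y_i=z_i$ with probability $2c_{\omega_i}(z_i)/b_{\omega_i}(z_i)$. On rejection, draw $y_i$ from the density proportional to $a-c_0-c_1$. Let $\zeta_i$ indicate acceptance with $\omega_i=1$, and let $\xi_i$ indicate acceptance with $\omega_i=0$.

The conditional density of $y_i$ is $a$. Hence, almost surely, $y\in S$ and $(x,x',\omega)\in E$. By construction, $\zeta\le\omega$ and
$$R(y,\xi)=R(x,\xi),\qquad R(y,\zeta)=R(x',\zeta).\tag{8}$$

*Step 2: the cost of the coupling.* At step $i$, let $d_i(z)$ be the largest difference among $\sqrt a,\sqrt f,\sqrt{b_0},\sqrt{b_1}$ at $z$. Any probability density $h$ satisfies $\int(\sqrt h-1)^2\le\int h\log h$. By the chain rule and data processing, the expected sum over $i$ of the relative entropies is at most $\lambda$ for each of the densities $a$, $f$ and $b$. Therefore
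$$\sum_i\mathrm E\int d_i^2\,dP\le2(\lambda+\lambda+2\lambda)=8\lambda.\tag{9}$$

We need four pointwise bounds:
$$b_1/2-c_1\le d_i^2,\qquad|2c_1-a|\le3d_i\sqrt a,\qquad|2c_0-a|\le3d_i\sqrt a,\qquad|2c_0-f|\le10d_i\sqrt f.\tag{10}$$

The first follows from $b/2-a\le(\sqrt b-\sqrt a)^2$. The second follows from
$$|\min(b,2a)-a|\le3\sqrt a\,|\sqrt b-\sqrt a|.$$
For the third, either $2c_0=b_0\le2a$ and the same inequality applies, or $2c_0-a=a-2c_1$. The third bound implies $|\sqrt{2c_0}-\sqrt a|\le3d_i$, and hence $|\sqrt{2c_0}-\sqrt f|\le4d_i$. The fourth then follows because $c_0\le b_0/2\le f$.

The conditional probability that $\omega_i=1$ and $\zeta_i=0$ is $\int(b_1/2-c_1)\,dP$. By (9) and (10),
$$\mathrm E\sum_i(\omega_i-\zeta_i)\le8\lambda .$$

Given the past and $y_i$, the indicators $\zeta_i$ and $\xi_i$ have success probabilities $c_1/a$ and $c_0/a$. Given the past and $x_i$, the indicator $\xi_i$ has success probability $c_0/f$. The relative entropy of Bernoulli$(q)$ from Bernoulli$(1/2)$ is at most $(2q-1)^2$. The chain rule, convexity, (9) and (10) now show that each of the pairs $(y,\zeta)$, $(y,\xi)$ and $(x,\xi)$ has relative entropy at most $801\lambda$ from $P^n\otimes\text{Bernoulli}(1/2)^n$.

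*Step 3: conclusion.* Call a pair $(v,\chi)$ bad if $v\in S$ and $\ell_\eta\{M(v),R(v,\chi)\}>L$. Under the product law, this has probability at most $\delta$. By data processing, each of our three pairs is bad with probability at most $(801\lambda+\log2)/\log(1/\delta)$.

If none is bad, then (8) and (3) give $|M(x)\setminus M(y)|\le2L$. By (8) and (2), $\ell_\eta\{M(x),R(x',\zeta)\}\le3L$. Since $(x,x',\omega)\in E$, this forces $\sum_i(\omega_i-\zeta_i)>k$. Consequently
$$1\le\frac{3(801\lambda+\log2)}{\log(1/\delta)}+\frac{8\lambda}{k}.$$
One of the two terms is at least $1/2$, which gives $e^{-\lambda}\le2\delta^c+e^{-ck}$. □

To prove Theorem 5, take $\eta=0$ and $R(x,\omega)=\sum_i\omega_ix_i$. Apply Lemma 3 to both $\omega$ and $1-\omega$. Outside an event of probability $4\delta^c+2e^{-ck}$, certification implies that each half of the replicate has loss at most $3L$ after at most $k$ removals. By (1), the sum of the two reduced halves has loss at most $6L$. □

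### A.7 Proof of Theorem 6

Use $\rho$ and $\eta$ from Section A.2, with $\Gamma=\Sigma$. In Lemma 3 take
$$R(x,\omega)=n^{1/2}u+2n^{-1/2}\sum_i\omega_i(x_i-u).$$
For the observed data this equals $n^{1/2}U+V$, where $V=n^{-1/2}\sum_i(2\omega_i-1)(\psi_i-u)$. Given the data, $V$ is a sum of independent centered vectors. As in (6), both $V$ and the ordinary bootstrap sum have $\mathrm E\,e\le C\rho$.

By Lemma 2 and Markov's inequality, outside an event of probability $Cr_n$, certification places the data in the set $S$ of Lemma 3 with tolerance $L_1=(1+\tau)L$, margin $\eta$ and level $\delta+r_n$. We may assume $\delta+r_n<1$.

Apply Lemma 3 to both halves of the replicate, with $k=\lceil c^{-1}\log n\rceil$, and then apply (1). Outside a further event of probability $4(\delta+r_n)^c+2/n$, certification yields a vector $y$ such that
$$\ell_\eta(\hat M_j,y)\le6L_1,\qquad\|y-n^{1/2}U'\|_\infty\le2kn^{-1/2}\max_i\|\psi_i'-u\|_\infty .$$
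By Assumption 1, the last expression exceeds $\eta/2$ with probability at most $Ck^4B^4/(n\eta^4)\le C\rho^4$. When it does not, every finite gap at $y$ is within $\eta$ of the corresponding gap at $n^{1/2}U'$. Hence $\ell(\hat M_j,U')\le\ell_\eta(\hat M_j,y)\le6L_1$.

Replacing $\tau$ by $\tau/6$ proves the first statement. The grid argument of Section A.5, with 6 in place of 4 and a further rescaling of $\tau$, proves the second. □
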